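# Average-Case Efficiency of Finite Differences and Simultaneous Perturbations on Gaussian Random Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—Simultaneous perturbation is commonly credited with a $p$-fold saving in measurements over finite differences in a $p$-dimensional problem. This paper studies how much any algorithm can save when the loss is random. The loss is a quadratic plus a stationary Gaussian field with a power-law spectral tail and smoothness index $\nu>2$. The noise is Gaussian, the minimizer is interior and nondegenerate, and the number $n$ of measurements tends to infinity with $p$ fixed. We prove that the optimal mean-square error over all sequential algorithms, computed from the asymptotic distribution, is $Vn^{-(\nu-1)/\nu}$, where $V$ is given exactly by a variational formula. We compare this optimum with optimally weighted finite differences along $p$ suitably chosen axes. For Matérn losses, no algorithm saves more than a constant factor, whatever the dimension and the Hessian. The factor is below 2.2 when $\nu=5/2$. For arbitrary anisotropy the saving is $O(\log p)$, and this order is sharp among conjugate axes. For the coordinate axes of a symmetric problem, the saving has order $p/k$, where $k$ measures how many parameters interact.**

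***Index Terms*—Average-case complexity, Gaussian random field, gradient approximation, Kiefer–Wolfowitz algorithm, simultaneous perturbation, stochastic approximation.**

## I. Introduction

Suppose that a loss $L:R^p\to R$ is to be minimized from noisy measurements $y(\theta)=L(\theta)+\epsilon$. Stochastic approximation (SA) algorithms for this problem average gradient approximations of the form

$$\hat g(\theta)=w\,\frac{y(\theta+hX)-y(\theta-hX)}{2h},\tag{1.1}$$

where $h>0$ and $(X,w)$ is a pair of random vectors. Finite-difference SA (FDSA) moves one parameter at a time [1], [2]. Random-directions SA (RDSA) and simultaneous-perturbation SA (SPSA) [3] move all of them together.

Chin [4] compared these algorithms through the mean-square errors (m.s.e.) of their asymptotic distributions. With optimal tuning, FDSA needs $p\,t_2/t_1$ times as many measurements as Bernoulli SPSA. Here $t_2$ is the size of the FDSA bias, built from the third derivatives $L_{iii}$, and $t_1$ is the size of the SPSA bias, built from $L_{iii}+3\sum_{j\ne i}L_{ijj}$. The saving is $p$ when $t_1=t_2$, as it is for the separable test loss in [4]. That paper also notes that the advantage is lost if $t_1$ reaches $p\,t_2$.

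A short calculation suggests that this exception is not remote. Take an isotropic stationary field with three derivatives, and a fixed point. The two combinations above have Fourier multipliers of size $|\omega_i|^3$ and $|\omega_i|(\omega_i^2+3\sum_{j\neq i}\omega_j^2)$. Averaging over directions shows that the mean square of the second is

$$(3p^2+6p-4)/5\tag{1.2}$$

times that of the first. Thus $t_1/t_2$ is naturally of order $p$. This calculation is only motivation, since it covers just two algorithms and ignores the dependence of the minimizer on the field. It raises the question answered here: on a random loss, how much can the best of *all* algorithms save over finite differences?

We work with Gaussian losses of smoothness $\nu>2$, under the conditions of Section II-A, and let $n\to\infty$ with $p$ fixed. Throughout, FDSA is allowed optimally weighted multipoint differences on each axis, in the spirit of [2], and Newton steps. Theorem 1 gives the optimal asymptotic m.s.e., including its constant. Theorems 2–4 bound the saving of the optimal algorithm over FDSA:

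| Loss | Axes used by FDSA | Saving, for fixed $\nu$ |
|---|---|---|
| Matérn, any Hessian | Principal axes | Bounded in $p$ |
| Any anisotropy, any Hessian | Best conjugate axes | $O(\log p)$, sharp |
| Symmetric, interaction order $k$, scalar Hessian | Coordinate axes | Of order $p/k$ |

Most earlier optimality results concern the worst case. The optimal exponent over smoothness classes is due to Polyak and Tsybakov [5]. The dependence on dimension is treated in [6]–[8]. Hessian-dependent rates are found, up to constants, in [9], where coordinate sampling is polynomially suboptimal. Minimax properties of finite differences for gradient estimation are studied in [10]. Worst-case lower bounds do not give lower bounds under a fixed distribution of losses.

The average-case problem is discussed in [11] and underlies Bayesian optimization. Nearly tight cumulative regret bounds in one dimension appear in [12]. The closest work to ours is that of Wu, Kim, Garnett, and Gardner [13]. They use finite-difference designs to bound the optimal posterior variance of the gradient by $O(\sigma p^{3/2}n^{-1/2})$ for the Matérn-5/2 and squared-exponential kernels, and deduce convergence rates for local search. To our knowledge, neither the sharp Bayes bound nor the efficiency comparisons below have appeared before.

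Several tools are borrowed. The reduction of sample allocation to a total variation norm goes back to Elfving [14], and the change of density in Lemma 3 is that of Lewis [15]. A global pilot stage followed by a local design is a familiar device, used for example in [16].

Section II states the conditions and derives the optimal error. Section III compares the algorithms, Section IV evaluates the bounds numerically, and Section V concludes.

## II. Conditions and Distribution of the Estimation Errors

### A. Conditions

Fix $\nu>2$ and put

$$q=2\nu,\qquad r=1-1/\nu,\qquad \kappa=2/(1+r).$$

Let $\Lambda$ be a finite measure on $R^p\setminus\{0\}$ that has a finite $q$th moment and is not concentrated on a proper subspace. Define a measure $\mu$ and a norm $N$ by

$$\int f\,d\mu=\int\!\!\int_0^\infty f(su)\,\frac{ds}{s^{q+1}}\,\Lambda(du),\qquad N(x)^q=\int|u\cdot x|^q\,\Lambda(du).\tag{2.1}$$

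Both are unchanged if each $u$ is moved to $u/|u|$ and given weight $|u|^q$. We may therefore put $\Lambda$ on the unit sphere when convenient.

**C1:** $L=Q+Z$. Here $Q$ is a polynomial of degree at most two, and $Z$ is a centered stationary Gaussian field with covariance $\int\cos(\omega\cdot x)\varphi(\omega)\mu(d\omega)$. The function $\varphi\ge0$ is bounded and $\mu$-integrable, and $\varphi(\omega)\to1$ as $|\omega|\to\infty$.

**C2:** The measurement errors are independent normal variables with mean zero and variance $\sigma^2>0$. They are independent of $L$.

**C3:** The search region $\Theta$ is a closed cube. Results are stated on the event $\mathcal E$ that $L$ has a unique minimizer $\theta^*$ on $\Theta$, that $\theta^*$ is interior, and that $H=\nabla^2L(\theta^*)$ is positive definite.

Matérn fields with arbitrary length scales satisfy C1 with $\Lambda$ a centered normal law. Sums of independent Matérn-$\nu$ fields on groups of coordinates also satisfy C1, provided the groups cover all coordinates. Convexity is not assumed.

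An *algorithm* takes $n$ measurements and returns $\hat\theta_n$. It may be sequential and randomized, may measure anywhere in $R^p$, and may know $n$, $\sigma$, and the law of $L$. Write

$$e_n=n^{r/2}H(\hat\theta_n-\theta^*),\qquad |g|_W^2=g^TWg .$$

Fix either $W=H^{-2}$ or $W=H^{-1}$. In the first case $|e_n|_W^2=n^r|\hat\theta_n-\theta^*|^2$, the criterion of [4]. In the second it is the leading term of $2n^r[L(\hat\theta_n)-L(\theta^*)]$.

### B. Gradient Rules

A *rule* is a finite $R^p$-valued measure $a$ on $R^p$. Let $\|a\|_W$ be its total variation in the norm $|\cdot|_W$, and let $\hat a(\omega)=\int\sin(\omega\cdot x)\,a(dx)$.

A pair in (1.1) defines the rule $a(dx)=E[w;X\in dx]$, and $\|a\|_W^2\le E|w|_W^2$. By polar decomposition, every compactly supported rule comes from a bounded pair for which equality holds. Define

$$V(W)=\inf_a\Big\{\sigma^2\|a\|_W^2+\int|\hat a(\omega)-\omega|_W^2\,\mu(d\omega)\Big\},\tag{2.2}$$

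where the infimum is over compactly supported rules.

Let $V_\eta(W)$ be the infimum over *all* rules when the integral is restricted to $|\omega|>\eta$. Both functions are monotone and homogeneous in $W$, and hence continuous on positive definite matrices. Also $V>0$, because $|\hat a|_W\le\|a\|_W$ while $\mu$ has unbounded support.

*Lemma 1:* $V<\infty$, and $V_\eta\uparrow V$ as $\eta\downarrow0$. In particular, the support restriction in (2.2) may be dropped.

*Proof:* By a linear change of variables, take $W=I$.

Let $\chi_0$ be the square of the Fourier transform of a smooth, even, compactly supported probability density. Put $\chi=1-(1-\chi_0)^{\lceil\nu\rceil}$ and $\chi_\tau(\omega)=\chi(\tau\omega)$. Then $0\le\chi_\tau\le1$, and $(1-\chi_\tau)^2\mu$ is a finite measure. Moreover, $\chi_\tau$ is the transform of a smooth, even, compactly supported kernel $\rho_\tau(z)=\tau^{-p}\rho(z/\tau)$. We record three facts.

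- The function $\omega\chi_\tau(\omega)$ is the transform of the rule $-\nabla\rho_\tau\,dz$, whose norm is at most $C/\tau$. This rule shows that $V<\infty$.
- The function $\chi_\tau(\omega)\sin(\omega\cdot x)$ is the transform of $\frac12[\rho_\tau(z-x)-\rho_\tau(z+x)]\,dz$, whose norm is at most $C\min(1,|x|/\tau)$.
- Multiplying a transform by $\cos(\omega\cdot y)$ averages two translates of the rule, so it does not increase the norm.

Let $V_0=\lim V_\eta\le V$. Choose rules $a_i$ whose restricted risks, at levels $\eta_i\downarrow0$, tend to $V_0$. Let $\mathcal K$ be the weak-star closure in $L^\infty(\mu)$ of the functions $s_x(\omega)=\sin(\omega\cdot x)$. This set is compact and metrizable.

Along a subsequence, the images of the $a_i$ under $x\mapsto s_x$ converge weakly to a vector measure $a_\infty$ on $\mathcal K$. Then $\hat a_i$ converges weak-star to $m=\int s\,a_\infty(ds)$. Lower semicontinuity, applied on each set $\{|\omega|>\eta\}$, gives

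$$\sigma^2\|a_\infty\|^2+\int|m-\omega|^2d\mu\le V_0 .\tag{2.3}$$

Let $\mathcal K_R$ be the weak-star closure of $\{\cos(\omega\cdot y)s_x(\omega):|x|\le R,\ y\in R^p\}$. We claim that $\mathcal K\subset\bigcup_R\mathcal K_R$.

Every sequence $x_i$ has a subsequence for which there are a subspace $E$ and a point $x$ with

$$u\cdot(x_i-x)\to0\quad(u\in E),\qquad |u\cdot x_i|\to\infty\quad(u\notin E).$$

This is clear if the sequence is bounded. Otherwise, arrange that $|x_i|\to\infty$ and $x_i/|x_i|\to y$, and apply induction on the dimension to the projections onto $y^\perp$. By the Riemann–Lebesgue lemma on each ray, both $s_{x_i}$ and $\cos(\omega\cdot(x_i-x))s_x$ converge weak-star to $1_Es_x$. The claim follows.

Given $\varepsilon>0$, choose $R$ with $|a_\infty|(\mathcal K\setminus\mathcal K_R)\le\varepsilon$. Then $m$ lies in the weak-star closure of the convex set of finite sums

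$$c(\omega)=\sum_j b_j\cos(\omega\cdot y_j)s_{x_j}(\omega)+\sum_j b_j's_{x_j'}(\omega)$$

with $|x_j|\le R$, $\sum|b_j|\le\|a_\infty\|$, and $\sum|b_j'|\le\varepsilon$.

Take $\tau\ge(1+R\|a_\infty\|)/\varepsilon$. By the three facts, each function $(1-\chi_\tau)c+\chi_\tau\omega$ is the transform of a compactly supported rule of norm at most $\|a_\infty\|+C'\varepsilon$. The integral in (2.2) for this rule is $\int(1-\chi_\tau)^2|c-\omega|^2d\mu$.

Weak and strong closures of a convex set agree in $L^2((1-\chi_\tau)^2\mu)$. Hence $c$ can be chosen to make this integral at most $\int|m-\omega|^2d\mu+\varepsilon$. Letting $\varepsilon\to0$ and using (2.3) gives $V\le V_0$. □

### C. The Optimal Asymptotic Error

*Theorem 1:* Assume C1–C3 with $\nu>2$.

(a) For every sequence of algorithms and every event $D\subset\mathcal E$ determined by $L$,

$$\lim_{M\to\infty}\ \liminf_{n\to\infty}E\big[\min(|e_n|_W^2,M);D\big]\ \ge\ E[V(W);D].\tag{2.4}$$

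(b) For every $\delta>0$ there are algorithms and covariance matrices $C(H)$, with $\operatorname{tr}(WC(H))\le(1+\delta)V(W)$, that have the following property. Conditionally on any such $D$ of positive probability,

$$(e_n,H)\ \xrightarrow{\text{dist}}\ (C(H)^{1/2}\xi,\,H),$$

where $\xi$ is a standard normal vector independent of $H$.

Part (a) also bounds the untruncated m.s.e. Since $D$ is arbitrary, the theorem remains true if $L$ is conditioned on an event of positive probability, such as strong convexity on $\Theta$.

*Proof:* We use the following consequence of Kolmogorov's continuity criterion.

**(K)** Suppose that a centered stationary Gaussian field has spectral measure $\varrho$ with $\int(1+|\omega|^{2j+2\beta})\,d\varrho\le b^2$, where $0<\beta\le1$. Then, for each finite $l$, its $C^{j,\beta/2}$ norm on a unit cube has $L^l$ norm at most $C_{p,j,\beta,l}\,b$.

In particular, $L$ has a locally Hölder continuous Hessian.

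Put $h=n^{-1/q}$, so that $n^{-r/2}=h^{\nu-1}$ and $n^{-1/2}=h^\nu$. Let $\eta/h$ increase to infinity with $n$. Split $Z=Z^-+Z^+$ into its independent components with frequencies $|\omega|\le\eta/h$ and $|\omega|>\eta/h$.

The $\sigma$-fields $\mathcal F_n$ of the low frequencies increase to one that determines $L$. Hence there are events $D_n\in\mathcal F_n$ with $P(D\triangle D_n)\to0$.

Let $\theta^-$ be a measurable minimizer of $Q+Z^-$ on $\Theta$, and let $H^-$ be the Hessian of $Q+Z^-$ there. By stationarity,

$$U(x)=h^{-\nu}Z^+(\theta^-+hx)$$

is a stationary Gaussian field independent of $\mathcal F_n$. Its spectral measure is $1_{\{|\omega|>\eta\}}\varphi(\omega/h)\mu(d\omega)$, so $E|\nabla U(0)|^2=O(\eta^{2-q})$.

By (K), $Z^+\to0$ in $C^2(\Theta)$ in probability. Thus, on $\mathcal E$, we have $\theta^-\to\theta^*$ and $H^-\to H$ in probability. Whenever $\theta^-$ is interior, $\nabla L(\theta^-)=\nabla Z^+(\theta^-)$. Therefore, on $\mathcal E$ and with probability tending to one,

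$$(H+o_P(1))(\theta^--\theta^*)=h^{\nu-1}\nabla U(0).\tag{2.5}$$

*Part (a).* Fix $\eta$. By monotone convergence, we may assume that on $D$ the matrix $H$ lies in a compact set of positive definite matrices. We may then choose $D_n$ so that on it $H^-$ lies in a slightly larger such set.

Let $W^-$ be the weight computed from $H^-$, and put

$$\tilde e_n=h^{1-\nu}H^-(\hat\theta_n-\theta^-)+\nabla U(0).$$

By (2.5), $\tilde e_n=H^-H^{-1}e_n+o_P(1)$ on $D$. So the expectation on the left of (2.4) differs by $o(1)$ from $E[\min(|\tilde e_n|^2_{W^-},M);D_n]$.

Condition on $\mathcal F_n$ and on the random numbers used by the algorithm. The measurements are then equivalent to values $U(x_j)$, $j\le n$, observed with noise variance $n\sigma^2$. Each $x_j$ is a function of earlier measurements, so the likelihood is that of a fixed design at the realized points.

The posterior law of $\nabla U(0)$ is consequently normal. Its covariance $C_n$ is bounded by a constant depending on $\eta$. With all norms taken in the weight $W^-$,

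$$\operatorname{tr}(W^-C_n)=\min_{w_1,\dots,w_n}\Big\{n\sigma^2\sum_j|w_j|^2+\int_{|\omega|>\eta}\Big|\sum_jw_je^{\mathrm i\omega\cdot x_j}-\mathrm i\omega\Big|^2\varphi(\omega/h)\,d\mu\Big\}.$$

Keep only the imaginary part in the integral, and use $n\sum|w_j|^2\ge(\sum|w_j|)^2$. This gives $\operatorname{tr}(W^-C_n)\ge(1-o(1))V_\eta(W^-)$, uniformly over designs.

Given the data, the first term of $\tilde e_n$ is a constant. Anderson's inequality [17] states that translating a centered normal law cannot increase the probability of a symmetric convex set. Apply it, and then apply $\min(t,M)\ge t-t^2/M$ to the centered law. The left expectation in (2.4) is found to have lower limit at least

$$E[V_\eta(W);D]-C_\eta/M .$$

Let $M\to\infty$ and then $\eta\to0$, using Lemma 1.

*Part (b).* First fix a compactly supported rule $a$ of finite risk, represented by a bounded pair $(X,w)$. Finite risk forces the Taylor coefficients of $s\mapsto\hat a(su)-su$ of order at most $\nu$ to vanish for $\Lambda$-almost every $u$. This has two consequences. The mean of (1.1) is exact for $Q$, since these $u$ span $R^p$. Also,

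$$|\hat a(\omega)-\omega|\le C|\omega|^{\lfloor\nu\rfloor+1}\qquad\mu\text{-a.e.}\tag{2.6}$$

All stochastic orders below hold on $\mathcal E$.

*Pilot stage.* Measure each point of a grid of mesh about $n^{-1/(4p)}$ a total of $\lceil\sqrt n\rceil$ times. Let $\theta_0$ be the point with the least average. Estimate the Hessian at $\theta_0$ by second differences of width $n^{-1/16}$, with the same replication.

This stage uses $o(n)$ measurements. The grid averages are uniformly accurate to $O_P(n^{-1/5})$, and the noise in the Hessian estimate is $O_P(n^{-1/8})$. On $\mathcal E$ the loss grows at least quadratically away from $\theta^*$, and its Hessian is Hölder continuous. Thus

$$|\theta_0-\theta^*|+\|\hat H-H\|=O_P(n^{-\varepsilon_1})$$

for some $\varepsilon_1=\varepsilon_1(p,\nu)>0$. If $\hat H$ is not positive definite, return $\theta_0$.

*Newton stage.* Take a fixed number $J$ of steps $\theta_{j+1}=\theta_j-\hat H^{-1}\bar g_j$, projecting onto $\Theta$ if necessary. Here $\bar g_j$ averages independent copies of (1.1) at $\theta_j$. Each step before the last uses $\lfloor n/\ln n\rfloor$ pairs. The last uses the remaining $(1-o(1))n/2$ pairs.

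The error $\bar g_j-\nabla L(\theta_j)$ has three parts.

1. The sampling error of the noise-free difference quotients is $O_P((\ln n/n)^{1/2})=o_P(h^{\nu-1})$, since these quotients are bounded given $L$.
2. The measurement noise contributes $O_P(h^{\nu-1}\sqrt{\ln n})$. In the last step, after division by $h^{\nu-1}$, it is asymptotically centered normal with covariance $\sigma^2Eww^T$. It is independent of $L$.
3. The bias is $h^{\nu-1}G(\theta_j/h)$, where $G$ is a stationary Gaussian vector field with spectral measure $(\hat a-\omega)(\hat a-\omega)^T\varphi(\omega/h)\mu(d\omega)$.

Since $q>4$, (K) applies to $G$ with $j=0$ and $\beta=1$, uniformly in $n$. A union bound over $O(h^{-p})$ unit cubes gives $\sup_{\Theta/h}|G|=O_P(h^{-\varepsilon})$ for every $\varepsilon>0$. By induction,

$$|\theta_{j+1}-\theta^*|\le O_P(n^{-\varepsilon_2})|\theta_j-\theta^*|+O_P(h^{\nu-1-\varepsilon})$$

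with $\varepsilon_2=\varepsilon_2(p,\nu)>0$. For large enough $J$, it follows that $\theta_{J-1}-\theta^*=O_P(h^{\nu-1-\varepsilon})$ for every $\varepsilon>0$. This is $o_P(h)$, and the last step gives

$$e_n=-h^{1-\nu}\big[\bar g_{J-1}-\nabla L(\theta_{J-1})\big]+o_P(1).\tag{2.7}$$

It remains to identify the law of the bias at the random point $\theta_{J-1}$. Take $\eta=h^{\varepsilon_0}$, where $\varepsilon_0>0$ and $(1-\varepsilon_0)(\nu-1)>1$. Split $G=G^-+G^+$ accordingly.

By (2.6), the variance of $G^-$ is at most a positive power of $h$. The same union bound then gives $\sup_{\Theta/h}|G^-|=o_P(1)$. By (2.5), $\theta^--\theta^*=O_P((h/\eta)^{\nu-1})=o_P(h)$. The field $G^+(\theta^-/h+\cdot)$ is independent of $\mathcal F_n$, and by (K) it is locally equicontinuous in probability. Hence

$$G(\theta_{J-1}/h)=G^+(\theta^-/h)+o_P(1).$$

By (2.7), $e_n$ differs by $o_P(1)$ from a vector that is independent of $\mathcal F_n$ and is asymptotically centered normal with covariance

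$$C=\sigma^2Eww^T+\int(\hat a-\omega)(\hat a-\omega)^Td\mu .\tag{2.8}$$

Approximating $D$ and $H$ by $D_n$ and $H^-$ gives the joint convergence for this fixed rule.

Finally, partition the positive definite cone into a locally finite family of small cells, whose boundaries have probability zero under the law of $H$ on $\mathcal E$. For each cell, choose a pair that is nearly optimal in (2.2) at one point of the cell. If the cells are small enough, $\operatorname{tr}(WC)\le(1+\delta)V(W)$ throughout each cell. Run the Newton stage with the pair assigned to the cell of $\hat H$. On $\mathcal E$, this is the cell of $H$ with probability tending to one. □

## III. Relative Accuracy and Efficiency of the Algorithms

### A. Relative Accuracy

Call a basis $x_1,\dots,x_p$ *conjugate* if $\sum x_ix_i^T=W$, so that $|g|_W^2=\sum(g\cdot x_i)^2$. For $W=H^{-1}$ these are the usual normalized conjugate directions.

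An *FDSA rule* estimates each $g\cdot x_i$ from measurements on the $i$th axis only. That is, the scalar measure $x_i\cdot a$ is carried by $\{tx_i:t\neq0\}$. Let $V_{\rm FD}$ be the infimum in (2.2) over these rules.

The proof of Theorem 1(b) applies to FDSA rules, since it applies to any rule of finite risk. The m.s.e. scales as $n^{-r}$, so the factor in measurements that an optimal algorithm saves over FDSA is

$$S=(V_{\rm FD}/V)^{1/r}.$$

Let $S^*$ be the minimum of $S$ over conjugate bases.

A linear change of variables turns $W$ into $I$, conjugate bases into orthonormal bases, and $\Lambda$ into a linear image of itself. In the proofs below we therefore take $W=I$ and drop it from the notation.

Replacing $\hat a(\omega)$ by $\hat a(t\omega)/t$ multiplies the two terms of (2.2) by $t^{-2}$ and $t^{q-2}$. Hence, for $c_1,c_2>0$,

$$\inf_a\Big\{c_1\sigma^2\|a\|^2+c_2\int|\hat a-\omega|^2d\mu\Big\}=c_1^{\,r}c_2^{\,1-r}\,V.\tag{3.1}$$

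For a finite signed measure $\alpha$ on $R$, put

$$B(\alpha,d)=\int_0^\infty(\hat\alpha(s)-s\,d)^2\frac{ds}{s^{q+1}},\qquad v=\inf_\alpha\{\sigma^2\|\alpha\|^2+B(\alpha,1)\}.$$

By Lemma 1, $v$ is the value of (2.2) for $p=1$ and $\Lambda=\delta_1$. It is $\sigma^{2r}$ times a positive constant depending only on $\nu$.

*Lemma 2:* For positive numbers $d_j$ and $m_j$,

$$\inf_{\alpha_j}\Big\{\sigma^2\Big(\sum_j\|\alpha_j\|\Big)^2+\sum_j\frac{B(\alpha_j,d_j)}{m_j}\Big\}=v\Big[\sum_jm_j(d_j/m_j)^\kappa\Big]^{1+r}.\tag{3.2}$$

Consequently, for a conjugate basis,

$$V_{\rm FD}=v\Big[\sum_iN(x_i)^\kappa\Big]^{1+r}.\tag{3.3}$$

*Proof:* We have $(\sum\|\alpha_j\|)^2=\inf\sum\|\alpha_j\|^2/f_j$, where the $f_j$ are positive and sum to one. For fixed $f_j$, the one-dimensional case of (3.1) shows that the $j$th term has infimum $v\,d_j^2m_j^{r-1}f_j^{-r}$. Hölder's inequality gives $\min\sum c_jf_j^{-r}=(\sum c_j^{1/(1+r)})^{1+r}$, and (3.2) follows.

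An FDSA rule with scalar measures $\alpha_i$ has norm $\sum\|\alpha_i\|$ and bias integral $\sum N(x_i)^qB(\alpha_i,1)$. Take $d_i=1$ and $m_i=N(x_i)^{-q}$, and note that $q(\kappa-1)=\kappa$. □

The lower bounds on $V$ all come from one construction. We convert an arbitrary rule into one-dimensional rules without increasing its cost by much, and then apply (3.2). Write

$$\gamma=E|\xi_1|^{2\nu},\qquad K_\nu=\gamma^{1/(\nu-1)},$$

where $\xi_1$ is standard normal. For a subspace $E$, let $P_E$ be its orthogonal projection and $p_E$ its dimension.

*Lemma 3:* For each nonzero subspace $E$ there is a positive definite operator $A$ on $E$ such that $z=AP_Eu$ satisfies

$$\int|z|^{q-2}zz^T\,\Lambda(du)=I_E/p_E .\tag{3.4}$$

For any such $A$, put $T=A^{-1}/\sqrt{p_E}$. Then the following hold for nonzero subspaces $F,G\subset E$.

(i) If $|Tx|\le t|x|$ on $G$, then $G$ has an orthonormal basis with

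$$\sum_iN(x_i)^\kappa\le p_G\big(\gamma^{1/q}\,t\sqrt{p_E/p_G}\big)^\kappa .$$

(ii) For every rule $a$ there is a finite signed measure $\alpha$ on $R$ with

$$\|\alpha\|\le\|P_Fa\|,\qquad \frac{B(\alpha,\operatorname{tr}P_FT)}{p_F}\le\int|P_F(\hat a-\omega)|^2d\mu .$$

*Proof:* Following [15], maximize $|\det A|$ over the compact set on which $\int|AP_Eu|^qd\Lambda\le1$. Replacing $A$ by $(A^TA)^{1/2}$ makes the maximizer positive definite. The Lagrange condition says that the left side of (3.4) is a multiple of $I_E$, and its trace is one. This proves existence.

(i) For $x\in G$ we have $u\cdot x=\sqrt{p_E}\,z\cdot Tx$. Hence $|P_Gu|\le t\sqrt{p_E}\,|z|$.

Let $x$ be uniform on the unit sphere of $G$. Writing a standard normal vector in polar form and applying Jensen's inequality to its length gives $E|u\cdot x|^q\le\gamma\,p_G^{-q/2}|P_Gu|^q$. Thus $EN(x)^q\le\gamma t^q(p_E/p_G)^{q/2}$. Since $\kappa<q$, a uniformly random orthonormal basis satisfies the bound on average.

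(ii) By (3.4), $\Pi=|z|^q\Lambda$ is a probability measure, and $\zeta=\sqrt{p_E}\,z/|z|$ satisfies $E_\Pi\zeta\zeta^T=I_E$. Also $P_Eu/|z|=T\zeta$. Define $\alpha$ by

$$\int\psi\,d\alpha=\int E_\Pi\big[\psi(u\cdot x/|z|)\,P_F\zeta\big]\cdot a(dx).$$

If $|\psi|\le1$, Bessel's inequality shows that the expectation is a vector of length at most one in $F$. Therefore $\|\alpha\|\le\|P_Fa\|$.

Next, $E_\Pi[P_F\zeta\cdot u/|z|]=\operatorname{tr}P_FT$. It follows that

$$\hat\alpha(s)-s\operatorname{tr}P_FT=E_\Pi\Big[P_F\zeta\cdot\big(\hat a(su/|z|)-su/|z|\big)\Big].$$

Apply the Cauchy–Schwarz inequality, using $E_\Pi|P_F\zeta|^2=p_F$, and integrate against $s^{-q-1}ds$. The substitution $s=|z|s'$ produces a factor $|z|^{-q}$, which cancels the density of $\Pi$. □

### B. Relative Efficiency

We begin with losses that are isotropic up to a linear change of variables. This case includes all Matérn fields with $\nu>2$.

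*Theorem 2:* Let $\Lambda$ be the centered normal law with nonsingular covariance $\Gamma$. Let $W$ be any positive definite matrix, and let $\lambda_i$ be the eigenvalues of $\Gamma W$. Then

$$(\pi/2)^r\,v\Big[\sum_i\lambda_i^{\kappa/2}\Big]^{1+r}\le V(W)\le\gamma^{1/\nu}\,v\Big[\sum_i\lambda_i^{\kappa/2}\Big]^{1+r}.\tag{3.5}$$

The right side equals $V_{\rm FD}$ for the principal axes, meaning a conjugate basis with $x_i^T\Gamma x_j=0$ for $i\ne j$. For these axes, in every dimension,

$$S\le\frac2\pi K_\nu .\tag{3.6}$$

*Proof:* Choose coordinates in which $W=I$ and $\Gamma=\operatorname{diag}(\lambda_i)$. The $i$th coordinate vector has $N=\gamma^{1/q}\sqrt{\lambda_i}$, so (3.3) gives the upper bound.

Let $a$ be any rule, with components $a_i$, and let $\xi$ be a standard normal vector. Define

$$\int\psi\,d\alpha_i=\int E\big[\xi_i\,\psi(\xi\cdot\Gamma^{1/2}x)\big]\,a_i(dx).$$

With $u=\Gamma^{1/2}\xi$, we have $\hat\alpha_i(s)-s\sqrt{\lambda_i}=E[\xi_i(\hat a_i(su)-su_i)]$. The Cauchy–Schwarz inequality gives

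$$B(\alpha_i,\sqrt{\lambda_i})\le\int(\hat a_i-\omega_i)^2d\mu .$$

For $y\ne0$ and $|\psi|\le1$,

$$\big|E[\xi_i\psi(\xi\cdot y)]\big|=\frac{|y_i|}{|y|}\,\big|E[\xi_1\psi(|y|\xi_1)]\big|\le\sqrt{2/\pi}\,\frac{|y_i|}{|y|}.$$

For $y=0$ the expectation vanishes. The numbers $|y_i|/|y|$ form a unit vector, so $\sum_i\|\alpha_i\|\le\sqrt{2/\pi}\,\|a\|$. Lemma 2 now yields

$$\frac2\pi\sigma^2\|a\|^2+\int|\hat a-\omega|^2d\mu\ge v\Big[\sum_i\lambda_i^{\kappa/2}\Big]^{1+r}.$$

By (3.1), the infimum of the left side is $(2/\pi)^rV$. This proves (3.5), and (3.6) follows because $\nu r=\nu-1$. □

When $\Gamma$ and $W$ are scalar matrices, the original coordinate axes are principal. Changing one parameter at a time is then within a dimension-free factor of optimal. For $\Gamma=W=I$, the optimal m.s.e. has order $p^{2-1/\nu}(\sigma^2/n)^{1-1/\nu}$.

The next theorem places no further restriction on $\Lambda$.

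*Theorem 3:* For every $\Lambda$ as in Section II-A and every positive definite $W$,

$$S^*\le3\cdot12^{1/r}K_\nu\,(1+\log_2p).\tag{3.7}$$

For $W=I$ and each $p$, there is a $\Lambda$ for which $S^*\ge\frac18\ln p$.

*Proof of (3.7):* Put $E_1=R^p$. Given $E_j$, let $T_j$ be an operator from Lemma 3. Let $G_j$ be spanned by $\lceil p_{E_j}/2\rceil$ orthonormal eigenvectors of $T_j$ with the smallest eigenvalues, and let $t_j$ be the largest of these eigenvalues. Put $E_{j+1}=E_j\ominus G_j$.

The construction ends at $l=1+\lfloor\log_2p\rfloor$, where $E_l=G_l$ is a line. Set

$$\Sigma=\sum_{j\le l}p_{G_j}t_j^\kappa .$$

Apply Lemma 3(i) to each $G_j$ and join the resulting bases. By (3.3), this orthonormal basis has

$$V_{\rm FD}\le2\gamma^{1/\nu}\,v\,\Sigma^{1+r}.\tag{3.8}$$

For a lower bound on $V$, put $F_j=G_{j+1}$ for $j<l$, and $F_l=G_l$. These subspaces have three properties.

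- We have $\operatorname{tr}P_{F_j}T_j\ge p_{F_j}t_j$. For $j<l$ this holds because $T_j\ge t_j$ on $E_{j+1}$, and for $j=l$ it is an equality.
- We have $p_{G_j}\le3p_{F_j}$. For $j<l$ this follows from $p_{G_j}\le p_{E_{j+1}}+1\le2p_{F_j}+1$.
- We have $\sum_jP_{F_j}\le2I$. Hence $\sum_j\|P_{F_j}a\|\le\sqrt{2l}\,\|a\|$ for every rule $a$.

Apply Lemma 3(ii) to each pair $F_j\subset E_j$, and then Lemma 2 with $m_j=p_{F_j}$. The result is

$$2l\sigma^2\|a\|^2+2\int|\hat a-\omega|^2d\mu\ge v\,(\Sigma/3)^{1+r}.$$

By (3.1), $2l^rV\ge v(\Sigma/3)^{1+r}$. Together with (3.8), this gives $V_{\rm FD}/V\le12\,\gamma^{1/\nu}(3l)^r$, which implies (3.7). □

The example that completes Theorem 3 is given after the next result, which identifies when a large saving over *prescribed* axes occurs.

*Theorem 4:* Let $W=I$, let FDSA use the coordinate axes, and let $N_i$ be the value of $N$ on the $i$th coordinate vector.

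(a) For every $\Lambda$, we have $V\ge v\sum N_i^2$ and $S\le p$.

(b) Suppose that $\Lambda$ is carried by the coordinate axes, as it is for a separable field. Then $V=v\sum N_i^2$, and this value is approached by simultaneous perturbations with independent components. If the $N_i$ are equal, then $S=p$.

(c) Suppose that $\Lambda$ is invariant under permutations and sign changes of the coordinates. Define the *interaction order*

$$k=\left[\frac{\int|u|^q\,d\Lambda}{\int\sum_i|u_i|^q\,d\Lambda}\right]^{1/(\nu-1)}\in[1,p].$$

Then

$$\frac{p}{K_\nu k}\le S\le\frac pk,\qquad S^*\le K_\nu .$$

If every $u$ has exactly $j$ nonzero entries, all of the same size, then $k=j$.

*Proof:* (a) Apply Lemma 3(ii) with $E=F$ the $i$th axis, for which $T=N_i$. Lemma 2 gives

$$\sigma^2\|a_i\|^2+\int(\hat a_i-\omega_i)^2d\mu\ge vN_i^2 .$$

Sum over $i$ and use Minkowski's inequality in the form $\sum\|a_i\|^2\le\|a\|^2$. The bound $S\le p$ follows from (3.3) and $(\sum N_i^\kappa)^{1+r}\le p^r\sum N_i^2$.

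(b) Take a bounded scalar pair $(\Delta,b)$ whose risk in the one-dimensional problem is at most $v+\varepsilon$. Multiply both entries by a common random sign. This leaves the risk unchanged and makes $Eb=0$.

With independent copies $(\Delta_i,b_i)$, put $X_i=\Delta_i/N_i$ and $w_i=N_ib_i$. For $\omega$ on the $j$th axis, $E[w_i\sin(\omega\cdot X)]=0$ when $i\ne j$. By scaling, the $j$th component contributes at most $(v+\varepsilon)N_j^2$ to the risk. This matches (a). The last assertion follows from (3.3).

(c) Let $m=\int|u|^qd\Lambda$. By symmetry, (3.4) holds on $R^p$ with $A=m^{-1/q}I$. Thus $T=m^{1/q}p^{-1/2}I$. Lemmas 2 and 3, with $F=G=R^p$, give

$$v\,m^{1/\nu}p^r\le V\le\min_{\text{bases}}V_{\rm FD}\le\gamma^{1/\nu}\,v\,m^{1/\nu}p^r .$$

For the coordinate axes, $N_i^q=mk^{1-\nu}/p$. Hence $V_{\rm FD}=v\,m^{1/\nu}p^{2r}k^{-r}$. Dividing proves the assertions. □

*Completion of the proof of Theorem 3:* Take $\Lambda$ on the coordinate axes with $N_i=i^{-1/2}$, and put $\ell=\sum_{i\le p}1/i$. By Theorem 4(b), $V=v\ell$.

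For a unit vector $x$ and any $R>0$, split the sum at $i=R$ and apply Hölder's inequality to the first part. This gives

$$\sum_ix_i^2/i\le R^{\,r}N(x)^2+1/R .$$

The choice $R=N(x)^{-\kappa}$ makes the right side $2N(x)^\kappa$. Summing over any orthonormal basis shows that the sum in (3.3) is at least $\ell/2$. Since $r>1/2$, we obtain $S^*\ge2^{-1-1/r}\ell\ge\frac18\ln p$. □

### C. Practical Considerations

The algorithms of Theorem 1(b) use $\nu$, $\Lambda$, and $\sigma$, but they do not require $H$. In particular, the axes in Theorems 2 and 3 can be selected from the pilot Hessian estimate, because the minimum of (3.3) over conjugate bases is continuous in $W$.

Theorem 4 is stated for a scalar weight. If $W$ has condition number $c$, monotonicity of the risk in $W$ shows that the saving over the coordinate axes changes by at most a factor $c^{1/r}$.

For a separable loss, good axes generally move many of the original parameters at once. They resemble the deterministic perturbation sequences of [18]. Theorem 3 shows that $p$ such directions capture the gain available to any algorithm, up to a logarithm.

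The results have four limitations.

- They are limits at fixed $p$. The pilot stage may need a very large $n$ when $p$ is large.
- As in [4], the upper bounds refer to the asymptotic distribution. Convergence of moments is not asserted.
- Noise-free measurements and common random numbers are not covered.
- The logarithm is shown to be necessary only among conjugate bases. We do not know whether general bases remove it.

## IV. Numerical Illustration

Table I evaluates (3.6) from the absolute moments of the normal law. No simulation is involved. The last column is rounded upward and holds for every dimension, every Hessian, and every choice of length scales.

**TABLE I. Bound on the Saving over FDSA on Principal Axes for Matérn Losses**

| $\nu$ | Optimal m.s.e. rate | $\gamma$ | Bound on $S$ |
|---|---|---|---|
| 5/2 | $n^{-3/5}$ | $8\sqrt{2/\pi}$ | 2.20 |
| 3 | $n^{-2/3}$ | 15 | 2.47 |
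| 7/2 | $n^{-5/7}$ | $48\sqrt{2/\pi}$ | 2.74 |
| 5 | $n^{-4/5}$ | 945 | 3.53 |

The row $\nu=3$ has the same rate as the algorithms in [4]. Take $p=15$, as in that paper, and a scalar weight. For a separable field with identically distributed components, the optimal saving over coordinate FDSA is exactly 15, in agreement with the prediction of [4]. For an isotropic Matérn field, the saving over the same axes is less than 2.47 for every algorithm.

## V. Conclusion

For Gaussian losses satisfying C1–C3 with $\nu>2$, the variational problem (2.2) gives the optimal asymptotic m.s.e. over all sequential algorithms. Newton steps based on two-measurement gradient approximations approach this value arbitrarily closely.

Within this model, the $p$-fold saving of simultaneous perturbation is exact for symmetric separable problems, and no algorithm improves on it. In symmetric problems the saving falls in proportion to the interaction order. Once finite differences are taken along well-chosen axes, the remaining saving is bounded for Matérn losses and is at most logarithmic in $p$ in general.
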